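# The hidden random intercept: cluster-size saturated linear models for cluster randomized trials with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cluster size is informative, the linear mixed-effects model (LMM) can miss both the individual-average and the cluster-average treatment effect (iATE, cATE). Three remedies are consistent when few covariates are used: independence estimating equations (IEE), model-robust standardization (MRS), and the cluster-size saturated g-computation (CS-g) of Lee, Harhay and Li. We compare them, for linear working models, when the number of covariates may be proportional to the number $m$ of clusters. We assume bounded cluster sizes, independent randomization, outcomes with four moments, and non-collinear covariates whose quadratic forms concentrate around an exchangeable pattern.

We prove that covariate adjustment then acts as an additional random intercept. The adjusted IEE converges to a mixed-model estimand with an explicit intracluster correlation, and without size interactions both IEE and MRS can be inconsistent. Saturation removes this bias. G-computation is $\sqrt m$-consistent for all such data-generating laws, uniformly over working correlations bounded away from one, if and only if the model contains an explicit set of size interactions. For the iATE, one treatment $\times$ size term suffices in an unweighted fit. The cATE requires an inverse-size term.

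For a stable working correlation, a nondegenerate variance and a weak restriction on effect modification, we prove asymptotic normality without bias correction and give a consistent variance estimator. Under the saturated Gaussian model, unweighted CS-g with a consistently estimated correlation is asymptotically minimax. With unequal sizes and proportionally many cluster-level covariates, any other limiting working correlation is strictly less efficient.

**Keywords:** cluster randomized trial, informative cluster sizes, saturation, g-computation, many covariates, leverage

## 1 Introduction

A parallel cluster randomized trial (CRT) assigns whole groups, such as clinics or schools, to treatment or control. Its effect can be averaged over participants, giving the iATE, or over clusters, giving the cATE. The two can differ when the effect varies with cluster size, one form of informative cluster size (ICS) [1].

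Under ICS, the treatment coefficient of a random-intercept LMM estimates a third average, whose weights depend on the working intracluster correlation (ICC) [2]. One remedy is to set that correlation to zero and use an IEE [2,3]. A second is to add the residual correction of MRS [4]. Lee, Harhay and Li [5] recently justified a third: include cluster size and its interaction with treatment, and apply g-computation. They proved that this CS-g estimator is consistent and coincides with MRS based on the same model. In their simulations, the saturated LMM and the saturated IEE perform almost identically. It is therefore unclear whether saturation provides any validity that the other remedies lack, or whether the random intercept remains useful after saturation.

These results, like the semiparametric theory of Wang et al. [6], require the fitted outcome regression to converge. A trial with 40 clusters and 10 cluster-level covariates is poorly described by that approximation. In individually randomized experiments, many covariates are known to create a leverage-related bias, which can be removed by explicit correction [7,8] or leave-one-out fitting [9–11]. Lu, Yang and Wang [8] prove asymptotic normality of a debiased estimator with proportionally many covariates, and Alene et al. [12] examine g-computation in that regime. Those studies do not address ICS or working correlations.

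In this work, we show that the three remedies separate when covariates are numerous. We consider linear working models, bounded cluster sizes, and covariates satisfying a concentration condition. Estimating the covariate coefficients then changes the effective working covariance into another exchangeable covariance. An IEE thereby becomes a mixed model and inherits its bias under ICS. A saturated model is protected against every exchangeable covariance, including this hidden one, so a fixed number of interactions removes a bias caused by an unbounded number of covariates. The same interactions also cancel a between-cluster term in the variance.

Two ingredients have earlier sources. The algebra of saturation is that of Lee et al. [5], and parallels the condition in survey regression estimation that the working variance lie in the span of the regressors [13]. Approximating leverages by deletion and concentration is a standard random matrix technique [14,15].

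We first give the assumptions (Section 2), estimands (Section 3) and estimators (Section 4). We then derive the hidden random intercept and characterize consistency (Section 5), develop inference (Section 6), and study efficiency (Section 7). A numerical illustration (Section 8) and discussion (Section 9) follow. Complete proofs are in the Appendix.

## 2 Assumptions

Cluster $i\in\{1,\dots,m\}$ has size $N_i$, assignment $Z_i$, and potential outcome vectors $Y_i(0),Y_i(1)\in\mathbb R^{N_i}$. We observe $Y_i=Y_i(Z_i)$. The $N_i\times p$ matrix $X_i$ holds all regressors that do not involve treatment, including the intercept and size main effects. We allow a nonrandom ridge penalty $R\succeq0$ that leaves these main effects unpenalized. The usual analysis has $R=0$.

Write $\mathbf 1$ for a vector of ones and $J=\mathbf 1\mathbf 1^\top$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We drop the index $i$ inside expectations. The constant $K$ does not depend on $m$.

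**A1.** (*Super-population sampling*) The vectors $W_i=(N_i,X_i,Y_i(0),Y_i(1))$ are independent and identically distributed, with $E\|Y(z)\|^4\le K$. Their law may change with $m$, but the law of $N$ is fixed and has finite support.

**A2.** (*Cluster randomization*) The $Z_i$ are independent Bernoulli$(\pi)$ variables, independent of $W=(W_1,\dots,W_m)$, with $\pi\in(0,1)$ fixed.

**A3.** (*Regular covariates*) We have $p\le Km$, and the following hold.

(i) There are positive semidefinite matrices $\Gamma_B,\Gamma_W$ of norm at most $K$ such that, for every nonrandom $p\times p$ matrix $H$,
$$
L(H):=XHX^\top-\operatorname{tr}(H\Gamma_B)J-\operatorname{tr}(H\Gamma_W)I
\quad\text{satisfies}\quad E\|L(H)\|^4\le K\|H\|_F^4 .
$$

(ii) With probability tending to one, $R+\sum_{k\ne i,j}X_k^\top X_k\succeq (m/K)I$ for all $i,j$.

The matrices $\Gamma_B$ and $\Gamma_W$ play the role of between-cluster and within-cluster covariances. For example, part (i) holds when the rows of $X_i$ are
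$$
X_{ik}=\mu(N_i)+C_BU_i+C_WU_{ik}. \tag{1}
$$
Here $\mu(N),C_B,C_W$ have bounded norms. The coordinates of $U_i,U_{ik}\in\mathbb R^p$ are standardized, have bounded eighth moments, and are independent of each other and of $N_i$.

In the Gaussian case with well-conditioned covariances, part (ii) permits $(1-\epsilon)m$ cluster-level and $(1-\epsilon)m(EN-1)$ individual-level covariates without any penalty (Appendix A). Thus $p$ may exceed $m$. Assumption A3 places no restriction on how outcomes depend on covariates or size.

## 3 Treatment Effect Estimands and Informative Cluster Sizes

Let $\tau_i=Y_i(1)-Y_i(0)$, and let $\bar\tau_i$ be the mean of its entries. For a fixed positive function $\lambda=\lambda(N)$, define
$$
\Delta=\frac{E[\lambda\bar\tau]}{E\lambda}.
$$
The choice $\lambda=N$ gives the iATE, and $\lambda=1$ gives the cATE. With few covariates, the basic LMM with working ICC $\rho$ instead estimates [2]
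$$
\Delta_{LMM}(\rho)=E\left[\frac{N\bar\tau}{1+(N-1)\rho}\right]\Big/E\left[\frac{N}{1+(N-1)\rho}\right].
$$

## 4 CS-g with Many Covariates

### 4.1 Cluster-size saturated models

Let $f(N)$ be a fixed vector of functions that are linearly independent on the support of $N$, and let $\mathcal F$ be their span. Write $f_i=f(N_i)$. The main effects $\mathbf 1f_i^\top$ are among the columns of $X_i$. The working mean and covariance are
$$
X_i\beta+Z_i\mathbf 1f_i^\top\theta,\qquad \Sigma_i(t)=\kappa(N_i)(I+tJ).
$$
The variance ratio $t=\rho/(1-\rho)$ ranges over a fixed interval $[0,\bar t]$, with $\bar t>0$. The unweighted fit has $\kappa=1$, and the inverse cluster-size weighted fit has $\kappa=N$.

The estimates $(\hat\beta,\hat\theta)$ minimize the generalized least squares criterion plus $\beta^\top R\beta$. When $R=0$, they are the LMM, or identity-link GEE, estimates at that value of $t$. The *basic* model has $f=1$, and $t=0$ gives the IEE.

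We call the model **saturated** for $\Delta$ if
$$
\lambda,\quad \lambda/N,\quad \kappa\lambda,\quad \kappa\lambda/N\quad\text{all belong to }\mathcal F. \tag{2}
$$

| Estimand | Fit | Smallest saturated model |
|---|---|---|
| iATE | unweighted | $f=(1,N)$, the model of [5] |
| cATE | unweighted | $f=(1,1/N)$ |
| cATE | inverse-size weighted | $f=(1,N,1/N)$ |

### 4.2 G-computation

Put $\xi_i=Z_i-\pi$, $\nu=\pi(1-\pi)$, $\Lambda=\sum_i\lambda_i$ and $c_i=(\lambda_i/N_i)\mathbf 1$. With fitted residual vectors $\hat e_i$, the g-computation and MRS estimators are
$$
\hat\Delta(t)=\frac1\Lambda\sum_i\lambda_if_i^\top\hat\theta,\qquad
\hat\Delta_{MRS}(t)=\hat\Delta(t)+\frac1{\nu\Lambda}\sum_i\xi_ic_i^\top\hat e_i .
$$
Let $A=(R+\sum_iX_i^\top\Sigma_i^{-1}X_i)^{-1}$. Our variance estimator is $\hat V=\sum_i\hat\phi_i^2/\Lambda^2$, where
$$
\hat\phi_i=\lambda_i(f_i^\top\hat\theta-\hat\Delta)+\frac{\xi_i}{\nu}\,c_i^\top(I-X_iAX_i^\top\Sigma_i^{-1})^{-1}\hat e_i . \tag{3}
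$$
The residual adjustment is of the kind used by Mancl and DeRouen [16], here computed from the treatment-free regressors. Under A1–A3, all these quantities exist with probability tending to one.

### 4.3 Summary

1. Fit a linear working model satisfying (2).
2. Compute $\hat\Delta$ by ordinary g-computation.
3. Use $\hat V^{1/2}$ as the standard error.

## 5 Robust Consistency of CS-g

Stack the clusters and set $\Omega=\Sigma^{-1}-\Sigma^{-1}XAX^\top\Sigma^{-1}$, with blocks $\Omega_{ij}$. This is the precision matrix left after eliminating $\beta$. Define
$$
g_B=\operatorname{tr}(A\Gamma_B),\qquad g_W=\operatorname{tr}(A\Gamma_W),\qquad \tilde\Sigma_i=\Sigma_i+g_BJ+g_WI .
$$
Primes denote derivatives in $t$.

**Lemma 1.** *Under A1 and A3, $g_B$ and $g_W$ are nonnegative, and they and their derivatives are uniformly bounded with probability tending to one. The matrices $Q_i=\Omega_{ii}^{-1}-\tilde\Sigma_i$ satisfy*
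$$
\sum_i\sup_t(\|Q_i\|+\|Q_i'\|)^4=O_p(m^{-1}).
$$
*In particular, $\sum_i\sup_t(\|Q_i\|+\|Q_i'\|)^2=O_p(1)$ and $\max_i\sup_t\|Q_i\|=o_p(1)$.*

Adjustment thus adds a random-intercept variance $g_B$ and a residual variance $g_W$, both common to all clusters. Define
$$
d(N)=\kappa(N)(1+tN)+g_W+Ng_B,\qquad w=\frac Nd,\qquad h=\frac{g_W+Ng_B}{d}.
$$
Expectations involving these functions are over a new cluster, with $g_B,g_W$ held fixed.

**Theorem 1.** *Assume A1–A3, and let $\theta(t)=E[wff^\top]^{-1}E[wf\bar\tau]$. Uniformly in $t\in[0,\bar t]$, we have $\hat\theta=\theta(t)+O_p(m^{-1/2})$ and*
$$
\hat\Delta(t)=\frac{E[\lambda f]^\top\theta(t)}{E\lambda}+O_p(m^{-1/2}), \tag{4}
$$
$$
\hat\Delta_{MRS}(t)=\Delta-\frac{E[\lambda h\{\bar\tau-f^\top\theta(t)\}]}{E\lambda}+O_p(m^{-1/2}). \tag{5}
$$
*If $R=0$, then also*
$$
E\left[h+\frac{(N-1)g_W}{\kappa+g_W}\right]=\frac pm+O_p(m^{-1/2}). \tag{6}
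$$

In outline, randomization removes the off-diagonal blocks of $\Omega$ from the expected normal equations. Lemma 1 replaces the diagonal blocks by $\tilde\Sigma_i^{-1}$. Since $\tilde\Sigma_i\mathbf 1=d(N_i)\mathbf 1$, cluster $i$ receives weight $w(N_i)$.

### 5.1 Inconsistency without saturation

For the basic unweighted model, the leading term of (4) is $\Delta_{LMM}$ evaluated at the effective ICC
$$
\frac{t+g_B}{1+t+g_B+g_W}.
$$
Setting $t=0$ does not make this vanish.

**Corollary 1.** *Assume A1–A3, $R=0$, $f=1$ and $p/m\to\gamma>0$. Suppose the covariates share a fixed ICC $\rho_X\in[0,1]$, meaning that $\Gamma_B=\rho_X\Gamma$ and $\Gamma_W=(1-\rho_X)\Gamma$.*

*(a) The unweighted IEE equals $\Delta_{LMM}(\rho_*)+o_p(1)$, where $\rho_*=\rho_Xg/(1+g)$. Here $g>0$ is the unique value for which $(g_B,g_W)=(\rho_Xg,(1-\rho_X)g)$ makes the left side of (6) equal to $\gamma$. For cluster-level covariates ($\rho_X=1$), this equation is*
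$$
E\left[\frac{N\rho_*}{1+(N-1)\rho_*}\right]=\gamma. \tag{7}
$$

*(b) Suppose also that $E[\bar\tau\mid N]$ is a fixed, nonconstant, monotone function. If $\rho_X>0$, the unweighted treatment coefficient and its MRS version are inconsistent for the iATE, however $t\in[0,\bar t]$ is chosen. If $\rho_X<1$, the inverse-size weighted IEE is inconsistent for the cATE.*

By (7), as the number of cluster-level covariates per cluster rises from zero to one, the target of the IEE moves along the whole mixed-model path from the iATE to the cATE. In the same setting, expanding (4) and (6) for small $p/m$ gives
$$
\hat\Delta(0)-\Delta_{iATE}=-\frac pm\,\frac{E[N^2(\bar\tau-\Delta_{iATE})]}{(EN)^2}+O_p\left(m^{-1/2}+\frac{p^2}{m^2}\right).
$$
The bias can therefore exceed the standard error as soon as $p\gg\sqrt m$.

### 5.2 Saturation is necessary and sufficient

**Theorem 2.** *Fix $\lambda,\kappa,f$ and the law of $N$. The following are equivalent.*

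*(a) The model is saturated.*

*(b) For every sequence of laws and penalties satisfying A1–A3,*
$$
\sup_{t\in[0,\bar t]}|\hat\Delta(t)-\Delta|=O_p(m^{-1/2}).
$$

*(c) For each fixed $t$, $\hat\Delta(t)-\Delta\to0$ in probability along every such sequence with $R=0$, bounded outcomes and Gaussian covariates of the form (1).*

*If $\kappa=1$, it is equivalent to require (c) at any single $t$, including $t=0$.*

Sufficiency follows from the identity
$$
\lambda/w=\kappa\lambda/N+t\kappa\lambda+g_W\lambda/N+g_B\lambda. \tag{8}
$$
Under (2), this equals $\eta^\top f$ for some $\eta$, whatever the values of $t,g_B,g_W$. Hence
$$
E[\lambda f]^\top\theta(t)=\eta^\top E[wf\bar\tau]=E[\lambda\bar\tau].
$$

Because (b) is uniform, it covers every data-dependent working ICC in the stated range, whether or not that estimate converges. The iATE estimator of [5] is thus $\sqrt m$-consistent as published. Its weighted cATE counterpart lacks the term $1/N$. When at least three sizes occur, it can be inconsistent with many individual-level covariates.

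## 6 Inference and Asymptotic Equivalence to Model-Robust Standardization

The fluctuations $Q_i$ may leave a bias of order $m^{-1/2}$ if they are correlated with treatment effects. The next condition excludes this.

**A4.** (*Effect modification*) For each possible size $n$, and for $\zeta=1$ or any coordinate of $\tau$,
$$
\sup_{\|H\|\le1}\big\|E[1\{N=n\}\,\zeta L(H)]\big\|=o(\sqrt m).
$$

Assumptions A1 and A3 already give $O(\sqrt m)$. In model (1), A4 holds if $E[\tau\mid N,U]$ is an arbitrary function of $N$ and of $o(m)$ coordinates of the innovations $U$. A linear function of all coordinates may be added if their third moments vanish. Control outcomes remain unrestricted.

For comparison, define $\hat\Delta_{LMRS}=\hat\Delta+\sum_i\hat\phi_i/\Lambda$. This is MRS with leverage-corrected residuals, a cluster analogue of the estimators in [9–11].

**Theorem 3.** *Assume A1–A3 and a saturated model. Evaluate all estimators at $\hat t\in[0,\bar t]$, where $\hat t-t_m\to0$ in probability for some nonrandom $t_m\in[0,\bar t]$. Then $m\hat V-v_m\to0$ in probability for a bounded nonrandom sequence $v_m$. If $\liminf v_m>0$, the following hold.*

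*(a) Under A4, $\hat\Delta-\hat\Delta_{LMRS}=o_p(m^{-1/2})$ and*
$$
\hat V^{-1/2}(\hat\Delta-\Delta)\xrightarrow{d}N(0,1).
$$

*(b) With or without A4, $\hat V^{-1/2}(\hat\Delta_{LMRS}-\Delta)\xrightarrow{d}N(0,1)$.*

Lee et al. [5] showed that saturation eliminates the MRS correction formed from fitted residuals. Part (a) shows that it also eliminates, to first order, the correction formed from leverage-corrected residuals. This holds even though the two sets of residuals do not approach each other.

Saturation is used a second time in the variance. The terms in (3) are dependent because they share $\hat\beta$, and a direct bound on the sum of their covariances has the same order as the sum of their variances. Condition (2) makes the leading part of that covariance sum vanish.

## 7 Efficiency

Suppose now that the saturated LMM is correct:
$$
Y_i(z)=X_i\beta+z\mathbf 1f_i^\top\theta_0+\varepsilon_i,\qquad \varepsilon_i\mid N_i,X_i\sim N\{0,\sigma^2(I+t_0J)\}. \tag{9}
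$$
Here $\sigma^2>0$ and $t_0\in[0,\bar t]$ are fixed, while $\beta,\theta_0$ are unrestricted. We compare estimators of the trial average $\Delta_m=\sum_i\lambda_i\bar\tau_i/\Lambda$.

**Theorem 4.** *Assume A1–A3 with (9) in place of the outcome moment bound. Let the model be saturated, with $R=0$ and $\kappa=1$. With $g_B,g_W$ evaluated at $t_0$, set*
$$
\mathcal V=\frac{\sigma^2}{\nu m(E\lambda)^2}\,E\left[\lambda^2\left(\frac{1+g_W}{N}+t_0+g_B\right)\right].
$$

*(a) If $\hat t\to t_0$ in probability, then $\mathcal V^{-1/2}(\hat\Delta-\Delta_m)\xrightarrow{d}N(0,1)$.*

*(b) For any estimators $\tilde\Delta$ and any $x>0$, with $\Phi$ the standard normal distribution function,*
$$
\limsup_m\inf_{\beta,\theta_0}P\big(|\tilde\Delta-\Delta_m|\le x\mathcal V^{1/2}\big)\le2\Phi(x)-1 .
$$

*(c) Suppose $\Gamma_W=0$ and $p/m\to\gamma\in(0,1)$. Define $g_t$ by $Eh_t=\gamma$, where $h_t=g_t/(1/N+t+g_t)$. If $\hat t\to t$ in probability, then $\sqrt m(\hat\Delta-\Delta_m)$ has a centered normal limit whose variance exceeds that at $t_0$ by*
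$$
\frac{\sigma^2E\lambda^2}{\nu(E\lambda)^2}\;g_{t_0}\,\frac{E[(h_t-h_{t_0})^2/h_{t_0}]}{E[h_t(1-h_t)]}.
$$
*This is positive unless $t=t_0$ or $N$ is constant.*

With a fixed number of covariates, all working correlations give the same first-order variance under (9). Part (c) identifies a setting in which the random intercept does improve precision after saturation.

## 8 Numerical Illustration

The following values are computed from the limiting formulas. Let sizes 10 and 90 be equally likely, and use $0.3$ cluster-level covariates per cluster. Equation (7) gives $\rho_*=1/91$. Small clusters carry total weight $1/10$ in the iATE but $1/6$ in the adjusted IEE. If the effects in small and large clusters are $-7$ and $1$, the iATE is $0.2$ and the IEE converges to $-1/3$. CS-g converges to $0.2$.

For the same sizes and covariates under (9) with $t_0=0.1$, we obtain $g_{t_0}\approx0.063$. The saturated IEE then has about 14% more variance for the trial iATE than the saturated LMM.

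## 9 Discussion

Under our assumptions, choosing working independence does not protect a heavily adjusted linear analysis from ICS. Neither does adding the usual MRS residual. Size saturation does, and Theorem 2 identifies exactly which interactions are required. A single unweighted fit with $f=(1,N,1/N)$ serves both the iATE and the cATE.

Some covariate condition is needed. Take $N=1$ and $X_i=(1,\chi_iU_i^\top)$, where $\chi_i$ is a fair binary variable and $U_i$ is an independent standard Gaussian vector. Let $Y_i(z)=z\chi_i$ and $p/m\to\gamma\in(0,1/2)$. Nearly all leverage falls on clusters with $\chi_i=1$. By (14) below, the unpenalized coefficient converges to $(1/2-\gamma)/(1-\gamma)$ instead of $1/2$. Size terms cannot repair leverage variation of this kind.

We have not treated nonlinear links, unbounded cluster sizes, treatment interactions with all covariates, or the jackknife. Theorem 3 covers any prespecified ICC, but for likelihood estimates of the ICC its stability condition remains an assumption.

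## Appendix A. Covariates Satisfying A3 and A4

Throughout the appendices, $c,C>0$ denote constants that do not depend on $m$ or $t$.

**A3(i).** In model (1), take $\Gamma_B=C_BC_B^\top$ and $\Gamma_W=C_WC_W^\top$. Stack a cluster's innovations into $U$. Given $N$, each entry of $L(H)$ has the form
$$
U^\top\tilde HU-\operatorname{tr}\tilde H+b^\top U+b_0,
$$
where $\|\tilde H\|_F\le C\|H\|_F$ and $\|\tilde H\|+\|b\|+|b_0|\le C\|H\|$. For independent standardized coordinates with bounded eighth moments,
$$
E|U^\top\tilde HU-\operatorname{tr}\tilde H|^4\le C\|\tilde H\|_F^4
$$
by [14, Lemma B.26]. Also $E|b^\top U|^4\le C\|b\|^4$. This proves A3(i).

**A4.** The conditional expectation of the same entry, given $N$ and $k$ fixed coordinates of $U$, has second moment at most $C(k+1)\|H\|^2$. Cauchy–Schwarz gives A4 when $k=o(m)$. If third moments vanish, a linear term $\ell^\top U$ with bounded $\|\ell\|$ contributes only $\ell^\top b=O(\|H\|)$.

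**A3(ii).** Let the innovations be Gaussian. Suppose the covariance of the cluster-level covariates and the within-cluster covariance of the individual-level covariates have eigenvalues bounded below. Let their dimensions be as in Section 2.

The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie in $[\sqrt k-\sqrt l-x,\sqrt k+\sqrt l+x]$ except with probability $2e^{-x^2/2}$ [17]. In particular, $\|X\|\le C\sqrt m$ with exponentially high probability.

Split $b=(b_0,b_c,b_w)$ into size, cluster-level and individual-level coefficients. Using in turn within-cluster contrasts, contrasts among clusters of equal size, and linear independence of $f$, we find that $m^{-1/2}\|Xb\|$ is at least each of
$$
c\|b_w\|,\qquad c\|b_c\|-C\|b_w\|,\qquad c\|b_0\|-C(\|b_c\|+\|b_w\|).
$$
It is therefore at least a constant times $\|b\|$. Failure probabilities are exponentially small, so a union bound covers all deleted pairs. A ridge penalty of order $m$ on $(b_c,b_w)$ replaces the first two bounds and permits any $p\le Km$.

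## Appendix B. Extended Proofs

### B.1 Preliminaries

Put $a_i=\pi Y_i(1)+(1-\pi)Y_i(0)$. For a stacked vector $v$, let $\xi v$ have blocks $\xi_iv_i$. Then $Y=a+\xi\tau$. Let $D$ have blocks $\xi_i\mathbf 1f_i^\top$.

Centering $Z_i$ does not change $\hat\theta$, because the main effects are unpenalized. Eliminating $\beta$ gives
$$
D^\top\Omega(Y-D\hat\theta)=0,\qquad \hat e=\Sigma\Omega(Y-D\hat\theta). \tag{10}
$$
We have $0\preceq\Omega\preceq\Sigma^{-1}$ and $\Omega'=-\Omega\Sigma'\Omega$. Thus $\Omega,\Omega',\Omega''$ have bounded norms.

Let $A_i$ and $A_{ij}$ be $A$ with the indicated clusters deleted. Set each to zero if the corresponding matrix $R+\sum X_k^\top X_k$ is not at least $(m/K)I$. Each is then independent of the deleted clusters. This convention changes nothing on the event $\mathcal E$ of A3(ii), and we use algebraic identities only on $\mathcal E$.

The first two derivatives of $G=R+\sum X_k^\top\Sigma_k^{-1}X_k$ lie between $-CG$ and $CG$. Hence $A$, $A_i$, $A_{ij}$ and their first two derivatives have spectral norm at most $C/m$, and squared Frobenius norm at most $C/m$.

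Define $M=AX^\top\Sigma^{-1}$ and $M_iv=A_i\sum_{j\ne i}X_j^\top\Sigma_j^{-1}v_j$. Since $M\Sigma M^\top\preceq A$, and likewise for $M_i$, both have norm at most $Cm^{-1/2}$. The Woodbury formula gives
$$
\Omega_{ii}^{-1}=\Sigma_i+X_iA_iX_i^\top,\qquad [\Omega v]_i=\Omega_{ii}(v_i-X_iM_iv), \tag{11}
$$
$$
(M-M_i)v=A_iX_i^\top[\Omega v]_i. \tag{12}
$$

Taking $H=bb^\top$ in A3(i) gives $E\|X_ib\|^4\le C\|b\|^4$. So if $(v_j)_{j\ne i}$ is a function of the clusters other than $i$, then
$$
E\|X_iM_iv\|^4\le C\,E\Big(m^{-1}\sum_{j\ne i}\|v_j\|^2\Big)^2. \tag{13}
$$

Finally, let vectors $u,x,z$ and a matrix $O$ be functions of $W$, and put $T=\sum_i\xi_iu_i^\top[O(x+\xi z)]_i$. Then
$$
E(T\mid W)=\nu\sum_iu_i^\top O_{ii}z_i,\qquad
\operatorname{Var}(T\mid W)\le C\max_i\|u_i\|^2\,\|O\|^2(\|x\|^2+\|z\|^2). \tag{14}
$$
Indeed, $T$ is linear plus quadratic in independent bounded centered variables. Its variance is at most a constant times the sum of its squared coefficients.

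### B.2 Proof of Lemma 1

The bounds on $g_B,g_W$ follow from $p\le Km$ and the bounds on $A,A'$. By (11),
$$
Q_i=L_i(A_i)+\operatorname{tr}\{(A_i-A)\Gamma_B\}J+\operatorname{tr}\{(A_i-A)\Gamma_W\}I, \tag{15}
$$
where $L_i$ is the map $L$ for cluster $i$. The matrix $A_i-A=A_iX_i^\top\Sigma_i^{-1}X_iA$ and its derivative have bounded rank and norm at most $C/m$. The trace terms and their derivatives are therefore $O(1/m)$.

By independence and A3(i), $E\|L_i(H)\|^4\le C/m^2$ for $H=A_i,A_i',A_i''$. Apply the inequality
$$
\sup_t|q|^k\le C\int_0^{\bar t}(|q|^k+|q'|^k)\,dt \tag{16}
$$
with $k=4$ to the entries of $L_i(A_i)$ and $L_i(A_i')$, and sum over $i$. The last assertions follow from Cauchy–Schwarz and from bounding a maximum by a sum. $\square$

### B.3 Proof of Theorem 1

Fix a size $n$, and let $v=x+\xi z$ be $Y$ or a column of $D$. Define
$$
S_{n,v}(t)=\sum_{i:N_i=n}\big\{\xi_i\mathbf 1^\top[\Omega v]_i-\nu\mathbf 1^\top\Omega_{ii}z_i\big\}.
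$$
Apply (14) with $O=\Omega,\Omega',\Omega''$, and then (16) with $k=2$. This gives
$$
\sup_t(|S_{n,v}|+|S_{n,v}'|)=O_p(\sqrt m). \tag{17}
$$

Next, $\Omega_{ii}-\tilde\Sigma_i^{-1}=-\Omega_{ii}Q_i\tilde\Sigma_i^{-1}$. Replacing $\Omega_{ii}$ by $\tilde\Sigma_i^{-1}$ thus costs at most $C\sum_i\|Q_i\|\|z_i\|=O_p(\sqrt m)$. Also $\mathbf 1^\top\tilde\Sigma_i^{-1}z_i=w(N_i)\bar z_i$, where $\bar z_i$ is the mean of the entries of $z_i$. By Chebyshev's inequality within each of the finitely many sizes,
$$
\frac1{\nu m}\sum_i\xi_i\,q(N_i)\mathbf 1^\top[\Omega v]_i=E[qw\bar z]+O_p(m^{-1/2}), \tag{18}
$$
uniformly in $t$ and in functions $q$ bounded by a fixed constant.

The matrix $E[wff^\top]$ has eigenvalues bounded below. Taking $q$ to be the components of $f$ in (18), equation (10) gives the expansion of $\hat\theta$, and hence (4).

For MRS, take $q=\kappa(1+tN)\lambda/N$, so that $qw=\lambda(1-h)$. By (10) and (18), the MRS correction is
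$$
E[\lambda(1-h)(\bar\tau-f^\top\theta)]/E\lambda+O_p(m^{-1/2}).
$$
Adding (4) gives (5).

If $R=0$, then exactly
$$
\sum_i\{N_i-\operatorname{tr}(\Omega_{ii}\Sigma_i)\}=p. \tag{19}
$$
The eigenvalues of $I-\tilde\Sigma_i^{-1}\Sigma_i$ are $h$, once, and $g_W/(\kappa+g_W)$, with multiplicity $N_i-1$. Lemma 1 now gives (6). $\square$

### B.4 Proof of Corollary 1

With a common covariate ICC, the left side of (6) is a continuous, strictly increasing function of $g=g_B+g_W$. It vanishes at zero and is at most $Cg$. Since $g$ is bounded, it converges in probability, at each fixed $t$, to the unique positive solution. It is also bounded below uniformly in $t$, with probability tending to one.

At $t=0$ and $\kappa=1$, we have $d=(1+g)+(N-1)\rho_Xg$. This proves (a).

For (b), each leading bias is a covariance of $E[\bar\tau\mid N]$ with a function of $N$, multiplied by a factor bounded away from zero:

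- For the unweighted coefficient, the function is $1/d$, under the law of $N$ weighted by $N$.
- For MRS, use $Nh=w(g_W+Ng_B)$ and $E[w(\bar\tau-\theta)]=0$. The bias is $-g_BE[wN(\bar\tau-\theta)]/EN$, so the function is $N$, under the law weighted by $w$.
- For the weighted IEE, the function is $w=N/\{g_W+N(1+g_B)\}$, under the original law.

Under the stated conditions, each function is strictly monotone, with increments bounded away from zero. Write each covariance as half the expected product of differences between two independent copies of $N$. All these products have one sign, so the covariance is bounded away from zero. $\square$

### B.5 Proof of Theorem 2

Equations (4) and (8) show that (a) implies (b), and (b) clearly implies (c).

Assume (c). If $N$ is constant, saturation is automatic. Otherwise consider three designs, all covered by Appendix A:

1. No covariates beyond $f$, so $g_B=g_W=0$.
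2. An additional $\lfloor m/2\rfloor$ standard Gaussian cluster-level covariates. Then $g_W=0$, and $g_B$ has a positive limit by (6).
3. An additional $\lfloor m(EN-1)/2\rfloor$ independent standard Gaussian individual-level covariates. Then $g_B=0$, and $g_W$ has a positive limit.

In any of these designs, fix $t$ and let $w$ be the limiting weight. Let $\psi$ be the residual from the $w$-weighted projection of $\lambda/w$ onto $\mathcal F$. Take $Y(0)=0$ and $Y(1)=\psi(N)\mathbf 1$. By (4), $\hat\Delta(t)\to0$ in probability, whereas $\Delta=E[w\psi^2]/E\lambda$. Consistency therefore forces $\lambda/w\in\mathcal F$.

By (8), the first design at two values of $t$ gives $\kappa\lambda/N,\kappa\lambda\in\mathcal F$. The other two designs give $\lambda,\lambda/N\in\mathcal F$. If $\kappa=1$, the first two designs at a single $t$ already give (2). $\square$

### B.6 Proof of Theorem 3

**Step 1: expansion.** With $\theta=\theta(t)$, define
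$$
\delta_i=\tau_i-\mathbf 1f_i^\top\theta,\qquad u_i=\tilde\Sigma_ic_i=(\lambda_i/w_i)\mathbf 1,\qquad r=\Omega(Y-D\theta)=\Omega(a+\xi\delta),
$$
$$
\phi_i=\lambda_i(f_i^\top\theta-\Delta)+\xi_iu_i^\top r_i/\nu .
$$
By saturation, $u_i=\mathbf 1f_i^\top\eta$. Hence (10) gives
$$
\sum_i\xi_iu_i^\top[\Omega(Y-D\hat\theta)]_i=0. \tag{20}
$$
By (18), $\nu^{-1}\sum_i\xi_iu_i^\top[\Omega D]_i=\sum_i\lambda_if_i^\top+O_p(\sqrt m)$. Together with Theorem 1, this yields, uniformly in $t$,
$$
\Lambda(\hat\Delta-\Delta)=\sum_i\phi_i+O_p(1)=\sum_iy_i+S+\mathcal B+O_p(1), \tag{21}
$$
where
$$
y_i=\lambda_i(\bar\tau_i-\Delta),\qquad S=\sum_i\{\phi_i-E(\phi_i\mid W)\},\qquad \mathcal B=-\sum_ic_i^\top Q_i\Omega_{ii}\delta_i .
$$
Here we used $u_i=(\Omega_{ii}^{-1}-Q_i)c_i$, which gives $E(\phi_i\mid W)=y_i-c_i^\top Q_i\Omega_{ii}\delta_i$.

On $\mathcal E$, both $u_i$ and $\theta$ are bounded and Lipschitz in $t$. By (17) and Lemma 1, $S$ and $\mathcal B$ have Lipschitz constants of order $O_p(\sqrt m)$. We may therefore replace $\hat t$ by $t_m$ on the right of (21), at a cost of $o_p(\sqrt m)$. From now on, quantities without hats are evaluated at $t_m$.

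Set $B_{ii}=0$ and
$$
B_{ij}=u_i^\top\Omega_{ij}\delta_j\quad(i\ne j),\qquad b_i=u_i^\top[\Omega a]_i+(1-2\pi)u_i^\top\Omega_{ii}\delta_i .
$$
Since $\xi_i^2=\nu+(1-2\pi)\xi_i$,
$$
\phi_i-E(\phi_i\mid W)=\frac{\xi_i}\nu\Big(b_i+\sum_jB_{ij}\xi_j\Big). \tag{22}
$$
Boundedness of $\Omega$ gives $\|B\|\le C\max_j\|\delta_j\|$ and $\|B\|_F\le C\|\delta\|$. Using the fourth moments in A1, together with (11) and (13), we obtain
$$
\|b\|^2+\|B\|_F^2=O_p(m),\qquad \max_i|b_i|+\|B\|=O_p(m^{1/4}). \tag{23}
$$
Let $F=\sum_i\phi_i^2$. By (22), Lemma 1 and the law of large numbers,
$$
\begin{aligned}
\operatorname{Var}(S\mid W)&=\|b\|^2/\nu+\|B\|_F^2+\operatorname{tr}(B^2),\\
E(F\mid W)&=\|b\|^2/\nu+\|B\|_F^2+mEy^2+o_p(m).
\end{aligned} \tag{24}
$$

**Step 2: saturation cancels $\operatorname{tr}(B^2)$.** Let $T$ be block diagonal with blocks $T_j=\delta_ju_j^\top$. By (11),
$$
\operatorname{tr}(B^2)=\sum_iu_i^\top\Omega_{ii}X_iH_iX_i^\top\Omega_{ii}\delta_i,\qquad H_i=M_iTM_i^\top .
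$$
The matrix $T$ is a linear combination, with bounded random coefficients, of finitely many block diagonal matrices with blocks $1\{N_j=n\}\tau_j\mathbf 1^\top$ or $1\{N_j=n\}J$. By linearity, it suffices to treat each of these in place of $T$.

For such a matrix, $H_i$ is independent of $W_i$, and $E\|H_i\|_F^2\le C/m$. Thus $\sum_i\|L_i(H_i)\|^2=O_p(1)$.

Put $H=MTM^\top$, $s_B=\operatorname{tr}(H\Gamma_B)$ and $s_W=\operatorname{tr}(H\Gamma_W)$. Both traces are bounded in absolute value by $C\sum_j\|T_j\|/m=O_p(1)$. By (12), $H-H_i$ has bounded rank, and its norm is at most $C\|T\|/m=O_p(m^{-3/4})$. Consequently,
$$
\sum_i\|X_iH_iX_i^\top-s_BJ-s_WI\|^2=O_p(1).
$$
By Cauchy–Schwarz and Lemma 1, the sum of interest is, up to $O_p(\sqrt m)$,
$$
\sum_ic_i^\top(s_BJ+s_WI)\tilde\Sigma_i^{-1}\delta_i=\sum_i\Big(s_B\lambda_i+s_W\frac{\lambda_i}{N_i}\Big)w_i(\bar\tau_i-f_i^\top\theta).
$$
Both $\lambda$ and $\lambda/N$ lie in $\mathcal F$, and $E[wf(\bar\tau-f^\top\theta)]=0$. Averaging within each size shows that the last sum is $O_p(\sqrt m)$. Hence $\operatorname{tr}(B^2)=O_p(\sqrt m)$.

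**Step 3: $F/m$ concentrates.** We use the Efron–Stein inequality [18]. For a function $F$ of independent clusters,
$$
\operatorname{Var}F\le\sum_kE(F-F^{(k)})^2
$$
whenever each $F^{(k)}$ does not depend on cluster $k$.

Fix $\epsilon\in(0,1)$, and use a superscript $\epsilon$ when $R$ is replaced by $R+\epsilon mI$. The full and deleted inverses now always exist and have norm at most $1/(\epsilon m)$. Identities (11)–(13) hold for them without any convention, with constants depending on $\epsilon$.

On $\mathcal E$, we have $0\preceq A-A^\epsilon\preceq C\epsilon A$. Therefore $\|\Omega-\Omega^\epsilon\|\le C\epsilon$ and $|g-g^\epsilon|\le C\epsilon$, for $g=g_B,g_W$. Deleting a cluster changes $g^\epsilon$ by at most $C/(\epsilon m)$, so $g^\epsilon-Eg^\epsilon=o_p(1)$.

Define $F^\epsilon$ using $\Omega^\epsilon$, with $u_i$ and $\theta$ computed from the constants $Eg_B^\epsilon,Eg_W^\epsilon$. Then
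$$
\big|\sqrt{F/m}-\sqrt{F^\epsilon/m}\big|\le C\epsilon+o_p(1). \tag{25}
$$

Drop the superscript temporarily. Let $v=Y-D\theta$ and $e_k=v_k-X_kM_kv$. Compute $r^{(k)},\phi^{(k)},F^{(k)}$ without cluster $k$. By (11) and (12), $r_k=\Omega_{kk}e_k$ and, for $j\ne k$,
$$
r_j-r_j^{(k)}=-\Sigma_j^{-1}X_jA_kX_k^\top r_k=\Omega_{jk}e_k .
$$
With $z_j=\phi_j^{(k)}\xi_ju_j/\nu$ for $j\ne k$, it follows that
$$
F-F^{(k)}=\phi_k^2-2r_k^\top X_kM_kz+\sum_{j\ne k}(\phi_j-\phi_j^{(k)})^2 .
$$
Its absolute value is at most $C(1+\|e_k\|^2+\|X_kM_kz\|^2)$. The vector $z$ does not involve cluster $k$, and $\|z\|^2\le C(m+\sum_{j\ne k}\|v_j\|^2)$. By (13), $E(F-F^{(k)})^2\le C_\epsilon$. Thus $\operatorname{Var}(F^\epsilon/m)\to0$.

Since $\epsilon$ in (25) is arbitrary, the original $F/m$ differs from its median $\bar v_m$ by $o_p(1)$. These medians are bounded because $F=O_p(m)$.

By (22) and boundedness of the $\xi_i$, we have $E(\phi_i^4\mid W)\le C\{E(\phi_i^2\mid W)\}^2$. Hence $E(F^2\mid W)=O_p(m^2)$, and conditional Cauchy–Schwarz gives $E(|F/m-\bar v_m|\mid W)=o_p(1)$. With (24) and Step 2,
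$$
\operatorname{Var}(S\mid W)/m+Ey^2=\bar v_m+o_p(1). \tag{26}
$$

**Step 4: normality.** Condition on $W$ and use Lindeberg replacement, as in [19]. The variable $S$ is affine in each $\xi_i$. Replacing the $\xi_i$ one at a time by independent $N(0,\nu)$ variables changes the characteristic function of $S/\sqrt m$, at a fixed argument $x$, by at most
$$
C|x|^3m^{-3/2}\sum_i\Big\{b_i^2+\sum_j(B_{ij}+B_{ji})^2\Big\}^{3/2}=O_p(m^{-1/4}),
$$
using (23).

After an orthogonal rotation, the Gaussian version of $S$ is $\sum_k\{\alpha_kG_k+\mu_k(G_k^2-1)\}$. Here the $G_k$ are independent standard normal variables and $\max_k|\mu_k|\le\|B\|$. At $s=x/\sqrt m$, its log characteristic function is
$$
\sum_k\left\{-\frac{s^2\alpha_k^2}{2(1-2\mathrm is\mu_k)}-\mathrm is\mu_k-\tfrac12\log(1-2\mathrm is\mu_k)\right\}=-\frac{x^2\operatorname{Var}(S\mid W)}{2m}+o_p(1).
$$
The $y_i$ are centered functions of $W$ with bounded fourth moments. Their central limit theorem and (26) therefore give
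$$
E\exp\Big\{\mathrm ix\,m^{-1/2}\Big(\sum_iy_i+S\Big)\Big\}=\exp(-x^2\bar v_m/2)+o(1). \tag{27}
$$

**Step 5: variance estimation and part (b).** Let $\hat r=\Omega(\hat t)(Y-D\hat\theta)$, so that $\|\hat r-r\|=o_p(\sqrt m)$. The residual term in (3) equals
$$
\xi_ic_i^\top\Omega_{ii}(\hat t)^{-1}\hat r_i/\nu=\xi_i\{u_i(\hat t)+Q_i(\hat t)c_i\}^\top\hat r_i/\nu .
$$
Lemma 1 and Theorems 1–2 imply $\|\hat\phi-\phi\|=o_p(\sqrt m)$. Thus $m\hat V=v_m+o_p(1)$, with $v_m=\bar v_m/(E\lambda)^2$.

By (20) and the Lipschitz bound in Lemma 1,
$$
\sum_i\hat\phi_i=\frac1\nu\sum_i\xi_ic_i^\top Q_i(\hat t)\hat r_i=\frac1\nu\sum_i\xi_ic_i^\top Q_ir_i+o_p(\sqrt m).
$$
By (14), the leading term has conditional mean $-\mathcal B$ and conditional variance $o_p(m)$. Hence $\sum_i\hat\phi_i=-\mathcal B+o_p(\sqrt m)$. Equations (21) and (27) prove (b).

**Step 6: part (a).** It remains to show that $\mathcal B=o_p(\sqrt m)$ under A4. By (15) and Lemma 1,
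$$
\mathcal B=-\sum_ic_i^\top L_i(A_i)\tilde\Sigma_i^{-1}\delta_i+O_p(m^{1/4}).
$$
The leading term is a linear combination, with bounded coefficients, of finitely many sums $\sum_i\ell_i(A_i)$. Here $\ell_i(H)$ is an entry of $1\{N_i=n\}\zeta_iL_i(H)$, with $\zeta_i$ as in A4.

For nonrandom $H$, define the linear maps $\bar\ell(H)=E\ell_i(H)$ and $\ell_i^\circ=\ell_i-\bar\ell$. By A4 and $\|A_i\|\le C/m$, we have $\sum_i\bar\ell(A_i)=o(\sqrt m)$. By A1, A3 and Cauchy–Schwarz, $E\ell_i^\circ(H)^2\le C\|H\|_F^2$. In particular, $\sum_iE\ell_i^\circ(A_i)^2\le C$.

For $i\ne j$, conditioning on all clusters but one shows that
$$
E[\ell_i^\circ(A_i)\ell_j^\circ(A_j)]=E[\ell_i^\circ(A_i-A_{ij})\,\ell_j^\circ(A_j-A_{ij})].
$$
On $\mathcal E$, the difference $A_i-A_{ij}$ has bounded rank. Therefore
$$
E\|A_i-A_{ij}\|_F^2\le C/m^2+CP(\mathcal E^c)/m=o(1/m).
$$
Summing over pairs gives $E\{\sum_i\ell_i^\circ(A_i)\}^2=o(m)$, as required. $\square$

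### B.7 Proof of Theorem 4

The process $t\mapsto\hat\Delta(t)-\Delta_m$ does not depend on $(\beta,\theta_0)$. We may thus apply Step 1 above with both set to zero. If $\hat t\to t$, then
$$
\Lambda(\hat\Delta-\Delta_m)=\nu^{-1}(\xi u)^\top\Omega\varepsilon+o_p(\sqrt m).
$$
Given sizes, covariates and assignments, the leading term is centered normal. Its variance is $\sigma^2\nu^{-2}(\xi u)^\top\Omega\Sigma(t_0)\Omega(\xi u)$. Now
$$
\Omega\Sigma(t_0)\Omega=\Omega-(t_0-t)\Omega',\qquad \Omega_{ii}'=-\Omega_{ii}(\tilde\Sigma_i'+Q_i')\Omega_{ii}.
$$
By (14) and Lemma 1, this variance equals
$$
\frac{\sigma^2m}{\nu}E\left[\lambda^2\left(\frac{1+k_W}N+t_0+k_B\right)\right]+O_p(\sqrt m), \tag{28}
$$
where $k_B=g_B+(t_0-t)g_B'$ and $k_W=g_W+(t_0-t)g_W'$. Taking $t=t_0$ proves (a).

For (b), give $(\beta,\theta_0)$ a $N(0,sI)$ prior. The posterior of $\Delta_m$ is normal, so a fixed-length interval has the greatest posterior probability when centered at the posterior mean. On the event of full rank, whose probability tends to one, the posterior variance converges as $s\to\infty$ to
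$$
\sigma^2\bar f^\top\{D^\top\Omega(t_0)D\}^{-1}\bar f,\qquad \bar f=\sum_i\lambda_if_i/\Lambda .
$$
By (8) and (18), this equals $\mathcal V\{1+o_p(1)\}$. The infimum in (b) is at most the prior average. Letting $s\to\infty$, and then $m\to\infty$, proves (b).

For (c), equation (6) gives $g_B\to g_t$ in probability. Differentiating (19) and using Lemma 1 gives $Eh'=o_p(1)$. Since $h'=\{g_B'h(1-h)-h^2\}/g_B$, we obtain, in probability,
$$
g_B'\to\frac{Eh_t^2}{E[h_t(1-h_t)]},\qquad k_B\to k_t:=\frac{E[h_t^2(1/N+t_0)]}{E[h_t(1-h_t)]}.
$$
The second limit uses $g_th_t(1-h_t)=h_t^2(1/N+t)$.

Finally, $1/N+t_0+g_{t_0}=g_{t_0}/h_{t_0}$ and $Eh_t=Eh_{t_0}=\gamma$. Hence
$$
(k_t-g_{t_0})\,E[h_t(1-h_t)]=g_{t_0}\{E[h_t^2/h_{t_0}]-\gamma\}=g_{t_0}E[(h_t-h_{t_0})^2/h_{t_0}].
$$
Substitution in (28) gives the stated excess. It vanishes only if $(1/N+t)/g_t=(1/N+t_0)/g_{t_0}$ almost surely. If $N$ takes at least two values, this forces $g_t=g_{t_0}$ and then $t=t_0$. $\square$
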